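# Learned Hyperparameter Embeddings for Condition-Free Approximation of the Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-tuning models approximate the optimal weights $w(\lambda)$ for hyperparameters $\lambda$ by a linear combination $Ue(\lambda)$. For linear predictors with convex losses, Wenzel et al. showed that training $U$ attains the best error available for a *fixed* embedding $e$, up to a condition number. We analyze the nonconvex problem in which the embedding is trained too, and show that a few additional coordinates remove the condition number. A learned embedding of width $q$ matches the best embedding of width $r$ *with constant one*, apart from a dictionary error that vanishes for unrestricted embeddings. The overhead $q-r$ does not depend on $r$. For global minimizers, it is exactly the effective dimension of the problem, rounded up. For all second-order stationary points, it is the trace of the curvature, up to a universal factor. Freezing some columns of $U$ brings it back to at most three times the effective dimension, plus one.

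## 1 Introduction

A self-tuning network is trained once and then provides weights for a whole range of hyperparameters [2, 3]. Its layers have the form $Ue(\lambda)$, where $e(\lambda)\in\mathbb R^q$ embeds the hyperparameters. Each embedding coordinate costs one copy of the weights, so one would like the *width* $q$ to be small.

Wenzel, Snoek, Tran and Jenatton [1, Appendix E] justified this parametrization for linear predictors with an $L_\lambda$-smooth convex risk and a ridge penalty $\lambda_0$. Fix $e$, and let $\Delta_{\rm app}(\lambda)$ be the residual of a best fit of $w(\lambda)$ by $Ue(\lambda)$. Their main proposition states that an $\varepsilon_t$-minimizer $U_t$ of the training objective satisfies

$$
\mathbb E\big[\lambda_0|U_te(\lambda)-w(\lambda)|^2\big]\le \mathbb E\big[(\lambda_0+L_\lambda)|\Delta_{\rm app}(\lambda)|^2\big]+2\varepsilon_t. \tag{1}
$$

(They write $\varepsilon_t$; their proof gives $2\varepsilon_t$.)

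We improve (1) in two respects. First, its two sides differ by the condition number $1+L_\lambda/\lambda_0$, which is large under weak regularization. Second, it treats the embedding as given, a limitation that its authors point out. The two issues are linked. For a given embedding, a factor of the order of the condition number is unavoidable. For an unrestricted learned embedding of sufficient width $q$, we prove that every local minimizer satisfies

$$
\mathbb E\big[\lambda_0|Ue(\lambda)-w(\lambda)|^2\big]\le \inf_{U',\,e'\text{ of width }r}\mathbb E\big[\lambda_0|U'e'(\lambda)-w(\lambda)|^2\big]. \tag{2}
$$

We also determine how large $q-r$ has to be.

### 1.1 Related work

**Best-response functions and solution paths.** Hypernetworks for the best response were developed in [2, 3, 4]. Inequality (1) is a form of Céa's lemma [6]. The closest later analysis is that of Dong, Grigas and Gupta [5]. They prove that SGD over a prescribed basis converges, uniformly in $\lambda$, up to the best error of that basis multiplied by the condition number and a basis-dependent constant. Like [1], we measure errors on average over $\lambda$. We remove the condition number from the width-dependent error and compete with all bases of a given size.

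**Overparametrized low-rank factorizations.** Training $U$ and $e$ together is a factorized low-rank problem. For general objectives with condition number $\kappa$, Ha, Liu and Barber [8], building on [7], showed that second-order stationary points of width $q>\kappa^2r$ have an objective value no larger than that of any rank-$r$ matrix. For positive semidefinite problems whose solution has rank $r$, Zhang [9] obtained the threshold $q>(\kappa-1)^2r/4$. McRae and Zhang [10] give sharp guarantees that also cover rectangular and regularized problems. Specialized algorithms reach rank $O(r(\kappa+\log(1/\varepsilon)))$ [11].

All these overheads multiply $r$. Ours are added to $r$, because we use the fact that the objective is an average over $\lambda$. We borrow the rank-one test directions and the treatment of rank-deficient points from [8]. The role of Lemma 3.3 is modeled on the relative concavity of [7].

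**Effective dimension.** This quantity is standard in ridge regression [13], and it also governs sketch sizes in weighted low-rank approximation [14] and preconditioning [15]. Our frozen columns are inspired by such preconditioners. Most of our lower bounds are weighted low-rank problems, whose local minima were studied in [12].

### 1.2 Contributions

Let $M$ bound the curvature of the risk relative to the ridge penalty. Put $\tau=\operatorname{Tr}M$ and $d=\operatorname{Tr}[M(I+M)^{-1}]\le\tau$.

**(a) A guarantee without a condition number.** We prove (2) in a stronger form, with twice the excess training objective on the left (Proposition 4.1). The overheads $q-r$ for this stronger inequality are as follows.

| Trained model | Sufficient | Necessary |
|---|---|---|
| Global minimizer | $\lceil d\rceil$ | $\lceil d\rceil$ |
| Any second-order point | $\tau+\lceil d\rceil$ | $(\tau+d)/4$, and $\tau$ if $M$ has rank one |
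| Any second-order point, with frozen columns | $3d+1$ | $\lceil d\rceil$ |

The lower bounds hold for every prescribed list of nonzero eigenvalues of $M$ (Proposition 5.1).

**(b) An exact criterion for arbitrary dependence on $\lambda$.** When the curvature changes direction with $\lambda$, there may be no useful $M$. For that case we characterize the widths at which all second-order points compete with every width-$r$ model (Propositions 4.2 and 5.2). In our setting the criterion recovers the threshold $\kappa^2r$ of [8], and it is additive under a trace bound.

## 2 Background

### 2.1 Problem statement

The hyperparameters $\lambda=(\lambda_0,\lambda_1)$ have law $\mathcal Q$, with $\lambda_0>0$. As in [1], for $w\in\mathbb R^k$ let

$$
g_\lambda(w)=\mathbb E_{(x,y)}\big[\ell_{\lambda_1}(y,\phi_{\lambda_1}(x)^\top w)\big],\qquad f_\lambda(w)=g_\lambda(w)+\tfrac{\lambda_0}{2}|w|^2,
$$

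and let $w(\lambda)$ minimize $f_\lambda$.

**Notations.** We write $|\cdot|$ for the Euclidean norm. Maps $\lambda\mapsto Z(\lambda)$ carry the inner product

$$\langle Z,Z'\rangle=\mathbb E[\lambda_0Z(\lambda)^\top Z'(\lambda)]$$

and the associated norm $\|\cdot\|$. This is the space $L^2(\nu)$ for $\nu=\lambda_0\mathcal Q$. The map $\lambda\mapsto w(\lambda)$ is denoted by $W^\star$.

**Learned embeddings.** The coordinates of $e$ range over a closed subspace $\mathcal H\subseteq L^2(\nu)$, called the *dictionary*, of dimension $p\le\infty$. With an orthonormal basis $\psi$ of $\mathcal H$, the model is

$$
e(\lambda)=V^\top\psi(\lambda),\qquad W(\lambda)=Ue(\lambda),\qquad U\in\mathbb R^{k\times q},\quad V\in\mathbb R^{p\times q}.
$$

A fixed embedding corresponds to $p=q$, and an unrestricted one to $\mathcal H=L^2(\nu)$. If $e$ is a neural network with a linear output layer, $\mathcal H$ is the span of its last hidden units at the end of training.

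We identify vectors of $\mathbb R^p$ with functions in $\mathcal H$, and $k\times p$ matrices with elements of $\mathcal H^k$. Then $W=UV^\top$, and $\|\cdot\|$ is the Frobenius norm. Let $\Pi$ be the orthogonal projection onto $\mathcal H^k$.

Up to a constant, the training objective of [1] is

$$
F(W)=\mathbb E\big[f_\lambda(W(\lambda))-f_\lambda(w(\lambda))\big].
$$

We write $\mathcal E=2F$.

### 2.2 Assumptions

All maps are taken to be measurable.

**(A1)** Each $g_\lambda$ is convex and differentiable, and there is $M_\lambda\succeq0$ such that, for all $w,z$,

$$g_\lambda(w+z)\le g_\lambda(w)+z^\top\nabla g_\lambda(w)+\tfrac{\lambda_0}{2}z^\top M_\lambda z.$$

We put $L_\lambda=\lambda_0\|M_\lambda\|_{\rm op}$.

**(A2)** Both $\kappa=1+\sup_\lambda\|M_\lambda\|_{\rm op}$ and $\|W^\star\|$ are finite.

**(A3)** A matrix $M$ satisfies $M_\lambda\preceq M$ for all $\lambda$. Its eigenvalues are $m_1\ge\dots\ge m_k$, and

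$$\tau=\sum_jm_j,\qquad d=\sum_j\frac{m_j}{1+m_j}.$$

We assume (A1) and (A2) throughout. The smoothness assumption of [1] is (A1) with $M_\lambda=(L_\lambda/\lambda_0)I$. Assumption (A3) can always be met, so its content lies in the spectrum of $M$.

**Example.** For a $\beta$-smooth loss, one can take $M_\lambda=(\beta/\lambda_0)\mathbb E[\phi_{\lambda_1}\phi_{\lambda_1}^\top]$. Consider the logistic loss ($\beta=1/4$) with label smoothing, a penalty $\lambda_0\ge\lambda_{\min}$, and feature dropout at a rate at most $\rho<1$. If $\Sigma$ is the second-moment matrix of the clean features, (A3) holds with

$$M=\frac{\beta}{\lambda_{\min}}\Big(\Sigma+\frac{\rho}{1-\rho}\operatorname{diag}\Sigma\Big).$$

Without dropout, $d$ is the usual effective dimension at level $\lambda_{\min}/\beta$.

### 2.3 Direct consequences

Define $\|Z\|_+^2=\mathbb E[\lambda_0Z(\lambda)^\top(I+M_\lambda)Z(\lambda)]$, so that $\|Z\|^2\le\|Z\|_+^2\le\kappa\|Z\|^2$. Strong convexity and (A1) give

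$$
\|W-W^\star\|^2\le\mathcal E(W)\le\|W-W^\star\|_+^2. \tag{3}
$$

The gradient of $F$ on $\mathcal H^k$ at $W$ is $G=\Pi[\lambda\mapsto\nabla f_\lambda(W(\lambda))/\lambda_0]$. It satisfies $\|G\|\le\kappa\|W-W^\star\|$ and, for $Z\in\mathcal H^k$,

$$
\|Z\|^2\le\mathcal E(W+Z)-\mathcal E(W)-2\langle G,Z\rangle\le\|Z\|_+^2. \tag{4}
$$

For a perturbation $(A,B)$ of the factors, set

$$T=AV^\top+UB^\top,\qquad Q(A,B)=\|T\|_+^2+2\langle G,AB^\top\rangle.$$

By (4), moving to $(U+hA,V+hB)$ changes $F$ by at most

$$
h\langle G,T\rangle+\tfrac{h^2}{2}Q(A,B)+\kappa\Big(|h|^3\|T\|\,\|AB^\top\|+\tfrac{h^4}{2}\|AB^\top\|^2\Big). \tag{5}
$$

In the spirit of [16], we call $(U,V)$ **$\epsilon$-stationary** if

$$
\|GV\|^2+\|G^\top U\|^2\le\epsilon^3
\quad\text{and}\quad
Q(A,B)\ge-\epsilon(\|A\|^2+\|B\|^2)\ \text{ for all }A,B. \tag{6}
$$

When $\epsilon>0$, we also require the factors to be balanced: $U^\top U=V^\top V$. A singular value decomposition (SVD) balances any factorization without changing $W$. By (5), every local minimizer is $0$-stationary. So is every point with zero gradient and positive semidefinite Hessian.

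## 3 Preliminary lemmas

The first three lemmas concern an $\epsilon$-stationary pair with product $W$. We begin by removing the tolerance.

**Lemma 3.1.** *There is a matrix $\hat G$ with $\|G-\hat G\|_{\rm op}\le3\kappa\epsilon$ such that either $\hat G=0$ or the following holds. The matrix $W$ has rank $q$ and an SVD $\sum_{i\le q}\sigma_iu_iv_i^\top$ with $\hat Gv_i=0$ and $\hat G^\top u_i=0$. Moreover,*

$$
\|xv_i^\top-u_iy^\top\|_+^2\ge\frac{2}{\sigma_i}x^\top\hat Gy \tag{7}
$$

*for all $i$, all $x\perp u_1,\dots,u_q$ and all $y\perp v_1,\dots,v_q$.*

*Proof.* Suppose first that $\epsilon=0$. If $Vz=0$ for a unit vector $z$, then

$$0\le Q(xz^\top,hyz^\top)=h^2\|Uzy^\top\|_+^2+2h\,x^\top Gy$$

for all $h,x,y$, so $G=0$. The same holds if $Uz=0$. Otherwise both factors have rank $q$. An invertible change $(U,V)\mapsto(US,VS^{-\top})$ then balances them, and it preserves $0$-stationarity.

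We may therefore assume balance. After a rotation, the columns of $U$ and $V$ are $\sqrt{\sigma_i}u_i$ and $\sqrt{\sigma_i}v_i$, with $\sigma_1\ge\dots\ge\sigma_q\ge0$. Apply (6) to the pair whose $i$-th columns are $x$ and $-y$ and whose other columns vanish. For all $x,y$, this gives

$$
\sigma_i\|xv_i^\top-u_iy^\top\|_+^2+\epsilon(|x|^2+|y|^2)\ge2x^\top Gy. \tag{8}
$$

If $\sigma_q\le\epsilon$, taking unit vectors in (8) yields $\|G\|_{\rm op}\le(2\kappa+1)\epsilon$, and we set $\hat G=0$.

If $\sigma_q>\epsilon$, let $G_\perp$ be $G$ projected on both sides away from the $u_i$ and the $v_i$. Then

$$\|G-G_\perp\|^2\le\sum_i\big(|Gv_i|^2+|G^\top u_i|^2\big)\le\epsilon^3/\sigma_q\le\epsilon^2.$$

For $x,y$ as in the statement, $|x|^2+|y|^2\le\|xv_i^\top-u_iy^\top\|_+^2$. Hence (8) implies (7) for $\hat G=G_\perp/(1+\epsilon/\sigma_q)$. In turn, (7) gives $\|\hat G\|_{\rm op}\le\kappa\sigma_q$. Thus $\|G_\perp-\hat G\|_{\rm op}=(\epsilon/\sigma_q)\|\hat G\|_{\rm op}\le\kappa\epsilon$. ∎

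The estimate $\|\hat G\|_{\rm op}\le\kappa\sigma_q$ uses a single test direction, and it leads to the threshold $\kappa^2r$. To do better, we sum over many directions, which cannot all have large curvature. Define the *curvature profile*

$$K(n)=n+\sup_\lambda\,\{\text{sum of the $n$ largest eigenvalues of }M_\lambda\}.$$

**Lemma 3.2.** *Suppose that $\hat G\ne0$ has SVD $\sum_j\gamma_jx_jy_j^\top$, with $\gamma_1\ge\gamma_2\ge\cdots$. Let $1\le s\le\operatorname{rank}\hat G$, and let $\mathcal I\subseteq\{1,\dots,q\}$ have size $t\ge1$. Then*

$$
\Big(\sum_{j\le s}\gamma_j^2\Big)\Big(\sum_{i\in\mathcal I}\sigma_i^{-2}\Big)\le K(s)K(t).
$$

*Under (A3), the left side is also at most $(s+t+\tau)^2/4$.*

*Proof.* Let $T_{ij}=\alpha_ix_jv_i^\top-\beta_ju_iy_j^\top$ for $i\in\mathcal I$ and $j\le s$. By (7),

$$
\sum_{i,j}\|T_{ij}\|_+^2\ge2\Big(\sum_i\alpha_i/\sigma_i\Big)\Big(\sum_j\beta_j\gamma_j\Big). \tag{9}
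$$

Fix $\lambda$. Put $a_i=\alpha_iv_i(\lambda)$ and $c_j=\beta_jy_j(\lambda)$, so that $T_{ij}(\lambda)=a_ix_j-c_ju_i$. Let $P_x$ and $P_u$ project onto the mutually orthogonal spans of $(x_j)_{j\le s}$ and $(u_i)_{i\in\mathcal I}$. Choose unit vectors $\bar x,\bar u$ in these spans with $\sum_jc_jx_j=|c|\bar x$ and $\sum_ia_iu_i=|a|\bar u$. Choose a unit vector $z\in\operatorname{span}(\bar x,\bar u)$ with

$$|a|\bar x-|c|\bar u=(|a|^2+|c|^2)^{1/2}z.$$

Expanding the products gives

$$
\begin{aligned}
\sum_{i,j}T_{ij}(\lambda)T_{ij}(\lambda)^\top
&=|a|^2P_x+|c|^2P_u-|a||c|(\bar x\bar u^\top+\bar u\bar x^\top)\\
&=|a|^2(P_x-\bar x\bar x^\top+zz^\top)+|c|^2(P_u-\bar u\bar u^\top+zz^\top).
\end{aligned}
$$

The last two matrices in parentheses are orthogonal projections of ranks $s$ and $t$. By Ky Fan's maximum principle, the trace of this sum against $I+M_\lambda$ is at most $K(s)|a|^2+K(t)|c|^2$.

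Integrating against $\nu$ bounds the left side of (9) by $K(s)|\alpha|^2+K(t)|\beta|^2$. Choose $\alpha\propto(1/\sigma_i)_i$ of norm $K(s)^{-1/2}$ and $\beta\propto(\gamma_j)_j$ of norm $K(t)^{-1/2}$. This proves the first claim.

Under (A3), put $\xi_j=x_j^\top(I+M)x_j$ and $\eta_i=u_i^\top(I+M)u_i$. Since $v_i\perp y_j$,

$$2\alpha_i\beta_j\gamma_j/\sigma_i\le\|(I+M)^{1/2}T_{ij}\|^2=\alpha_i^2\xi_j+\beta_j^2\eta_i$$

for all $\alpha_i,\beta_j$. Hence $\gamma_j^2/\sigma_i^2\le\xi_j\eta_i$. Orthonormality gives $\sum_j\xi_j+\sum_i\eta_i\le s+t+\tau$. Summing over $i,j$ and applying the AM–GM inequality proves the second claim. ∎

For $1\le r\le q$, consider the width condition

$$
K(s)\,K(q-r+s)\le(q-r+s)^2\quad\text{for all integers }1\le s\le\min\{r,k-q,p-q\}. \tag{C}
$$

**Lemma 3.3.** *Suppose that (C) holds, or that (A3) holds and $q\ge r+\tau$. Then every $W'\in\mathcal H^k$ of rank at most $r$ satisfies*

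$$2\langle G,W-W'\rangle\le\|W-W'\|^2+9\kappa\sqrt q\,\epsilon\,\|W-W'\|.$$

*Proof.* Put $Z=W-W'$. Its rank is at most $2q$, so

$$2\langle G-\hat G,Z\rangle\le6\kappa\epsilon\sqrt{2q}\,\|Z\|\le9\kappa\sqrt q\,\epsilon\|Z\|.$$

It remains to prove $2\langle\hat G,Z\rangle\le\|Z\|^2$, and we may assume $\hat G\neq0$.

The nonzero singular values of $W-\hat G$ are the $\sigma_i$ together with the $\gamma_j$. The $r$ largest are $\sigma_1,\dots,\sigma_{r-s},\gamma_1,\dots,\gamma_s$ for some $0\le s\le\min\{r,k-q,p-q\}$.

If $s\ge1$, take $\mathcal I=\{r-s+1,\dots,q\}$, of size $t=q-r+s$. Under either hypothesis, Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\sum_{j\le s}\gamma_j^2\le\frac{t^2}{\sum_{i\in\mathcal I}\sigma_i^{-2}}\le\sum_{i\in\mathcal I}\sigma_i^2.$$

Thus, for any $s$, the squares of the $r$ largest singular values sum to at most $\|W\|^2$. The Eckart–Young theorem now yields

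$$\|Z-\hat G\|^2\ge\|W-\hat G\|^2-\|W\|^2=\|\hat G\|^2.$$

Expanding the left side finishes the proof. ∎

The next lemma turns this inequality into error bounds.

**Lemma 3.4.** *Let $W,W'\in\mathcal H^k$, let $G$ be the gradient at $W$, and put $Z=W-W'$. If $2\langle G,Z\rangle\le\|Z\|^2+\frac\delta2\|Z\|$ for some $\delta\ge0$, then*

$$
\mathcal E(W)^{1/2}\le\mathcal E(W')^{1/2}+\delta, \tag{10}
$$

$$
\|W-W^\star\|\le\Big(\mathbb E\big[(\lambda_0+\tfrac12L_\lambda)|W'(\lambda)-w(\lambda)|^2\big]\Big)^{1/2}+\delta. \tag{11}
$$

*Proof.* We use twice that $x^2\le y^2+\delta x$ implies $x\le y+\delta$ for $x,y\ge0$.

By (4), $\mathcal E(W)\le\mathcal E(W')+\frac\delta2\|Z\|$. We may assume $\mathcal E(W')\le\mathcal E(W)$. Then (3) gives $\|Z\|\le2\mathcal E(W)^{1/2}$, and (10) follows.

For (11), put $D=W-W^\star$, $D'=W'-W^\star$ and

$$Y(\lambda)=\big[\nabla g_\lambda(W(\lambda))-\nabla g_\lambda(w(\lambda))\big]/\lambda_0.$$

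Optimality of $w(\lambda)$ gives $\langle G,Z\rangle=\langle D+Y,Z\rangle$. By co-coercivity of $\nabla g_\lambda$, at each $\lambda$,

$$Y^\top Z\ge\frac{\lambda_0}{L_\lambda}|Y|^2-Y^\top D'\ge-\frac{L_\lambda}{4\lambda_0}|D'|^2.$$

If $L_\lambda=0$, then $Y(\lambda)=0$ and the final bound still holds. Since $2\langle D,Z\rangle=\|D\|^2+\|Z\|^2-\|D'\|^2$, we obtain

$$
2\langle G,Z\rangle\ge\|D\|^2+\|Z\|^2-\mathbb E\big[(\lambda_0+\tfrac12L_\lambda)|D'(\lambda)|^2\big]. \tag{12}
$$

We may assume $\|D'\|\le\|D\|$. Then $\|Z\|\le2\|D\|$, and (11) follows. ∎

The last lemma trades curvature for width. It involves the two quantities

$$
a_r=\min\big\{\|U'e'-W^\star\|:U'\in\mathbb R^{k\times r},\ e'\in L^2(\nu)^r\big\},\qquad b=\|W^\star-\Pi W^\star\|_+.
$$

The first is the best error over all embeddings of width $r$, and is attained by truncating the SVD of $W^\star$. In particular, $a_r^2\le\mathbb E[\lambda_0|\Delta_{\rm app}(\lambda)|^2]$ for every such embedding. The second is the error of the entire dictionary. It does not depend on the width, and it is zero for unrestricted embeddings.

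Let $[P,P_\perp]$ be an orthogonal matrix, where $P$ has $n\ge0$ columns. Put $M_P=P_\perp^\top MP_\perp$, and define $\tau_P,d_P$ from $M_P$ as in (A3). For $n=0$, take $P_\perp=I$.

**Lemma 3.5.** *Under (A3), there is $W'\in\mathcal H^k$ with*

$$\operatorname{rank}(P_\perp^\top W')\le r+\lceil d_P\rceil\qquad\text{and}\qquad\mathcal E(W')^{1/2}\le a_r+b.$$

*Proof.* Let $W_r$ attain $a_r$, and put $R=P_\perp^\top\Pi(W^\star-W_r)$, so that $\|R\|\le a_r$. Take an SVD

$$(I+M_P)^{1/2}R=\sum_j\rho_jx_jy_j^\top,\qquad\rho_1\ge\rho_2\ge\cdots.$$

The numbers $c_j=x_j^\top M_P(I+M_P)^{-1}x_j$ lie in $[0,1]$ and sum to at most $N=\lceil d_P\rceil$. Therefore $\sum_jc_j\rho_j^2\le\sum_{j\le N}\rho_j^2$, and

$$a_r^2\ge\|R\|^2=\sum_j(1-c_j)\rho_j^2\ge\sum_{j>N}\rho_j^2.$$

Set $R'=(I+M_P)^{-1/2}\sum_{j>N}\rho_jx_jy_j^\top$ and $W'=\Pi W^\star-P_\perp R'$. Then

$$P_\perp^\top W'=P_\perp^\top\Pi W_r+(R-R')$$

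has rank at most $r+N$. Also, $\|P_\perp R'\|_+^2\le\sum_{j>N}\rho_j^2\le a_r^2$. We conclude by (3) and the triangle inequality. ∎

## 4 Main propositions

### 4.1 Removing the condition number

Besides the plain model, we consider an **anchored** model of the same total width $q$. Let the $n$ columns of $P$ be orthonormal eigenvectors of $M$ for all its eigenvalues above $1/2$. We freeze these columns and train

$$W=PV_0^\top+P_\perp UV^\top,$$

where $V_0$ has $n$ columns and $U,V$ have $q-n$ columns. This model is called $\epsilon$-stationary if $\|P^\top G\|\le\epsilon$ and $(U,V)$ is $\epsilon$-stationary with $G$ and $M_\lambda$ replaced by $P_\perp^\top G$ and $P_\perp^\top M_\lambda P_\perp$. Its local minimizers are again $0$-stationary.

From now on, $\delta=22\kappa\sqrt q\,\epsilon$.

**Proposition 4.1.** *Assume (A1)–(A3), and let $r\ge1$.*

*(i) Let $q\ge r+d$. Suppose an algorithm $\mathcal A$ returns a width-$q$ model $W_t$ with $\mathbb E_{\mathcal A}F(W_t)\le\inf_{U,V}F(UV^\top)+\varepsilon_t$. Then*

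$$\mathbb E_{\mathcal A}\|W_t-W^\star\|^2\le\mathbb E_{\mathcal A}\mathcal E(W_t)\le(a_r+b)^2+2\varepsilon_t.$$

*(ii) Let $q\ge r+\tau+\lceil d\rceil$. Then every $\epsilon$-stationary model satisfies*

$$
\|W-W^\star\|\le\mathcal E(W)^{1/2}\le a_r+b+\delta. \tag{13}
$$

*(iii) Let $q\ge r+3d+1$. Then every $\epsilon$-stationary anchored model satisfies (13).*

*Proof.* In each case the first inequality is (3).

For (i) and (ii), take $W'$ from Lemma 3.5 with $n=0$. Its rank is at most $r'=r+\lceil d\rceil\le q$. It is thus a width-$q$ model, which proves (i). In (ii) we have $q\ge r'+\tau$. Lemma 3.3 with $r'$ in place of $r$, followed by (10), gives (13).

For (iii), note that $1\le\frac{3m}{1+m}$ when $m>\frac12$, and that $m+\frac{m}{1+m}\le\frac{3m}{1+m}$ when $m\le\frac12$. Summing over the eigenvalues gives $n+\tau_P+d_P\le3d$. Hence

$$q-n\ge r+\lceil d_P\rceil+\tau_P.$$

Take $W'$ from Lemma 3.5 and put $Z=W-W'$. Lemmas 3.1–3.3 use only the stationarity conditions, so they apply to the block $P_\perp^\top W=UV^\top$, with gradient $P_\perp^\top G$ and curvature bound $M_P$. Therefore

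$$
\begin{aligned}
2\langle G,Z\rangle&=2\langle P^\top G,P^\top Z\rangle+2\langle P_\perp^\top G,P_\perp^\top Z\rangle\\
&\le2\epsilon\|Z\|+\|Z\|^2+9\kappa\sqrt q\,\epsilon\|Z\|\le\|Z\|^2+\tfrac\delta2\|Z\|.
\end{aligned}
$$

We conclude by (10). ∎

Taking $b=\epsilon=0$ gives (2). To compare the widths with earlier ones, suppose $m_j\le\kappa j^{-2}$. Then (ii) needs width $r+O(\kappa)$, while (i) and (iii) need $r+O(\sqrt\kappa)$. If $m_j\le\kappa2^{1-j}$, the latter becomes $r+O(1+\log\kappa)$. Applying [8] with the condition number alone requires width about $\kappa^2r$, and gives only $\mathcal E(W)\le\kappa a_r^2$ through (3).

### 4.2 Arbitrary dependence on the hyperparameters

**Proposition 4.2.** *Assume (A1), (A2) and (C). Then every $\epsilon$-stationary model $W$ satisfies (10) and (11) for every $W'\in\mathcal H^k$ of rank at most $r$. Condition (C) holds in each of the following cases:*

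$$q\ge r+2\sup_\lambda\operatorname{Tr}M_\lambda,\qquad q\ge\kappa^2r,\qquad r\le q=p.$$

*Proof.* The first claim combines Lemmas 3.3 and 3.4. For the second, put $t=q-r+s$.

In the first case, with $\bar\tau=\sup_\lambda\operatorname{Tr}M_\lambda$,

$$K(s)K(t)\le(s+\bar\tau)(t+\bar\tau)\le\big(\tfrac{s+t}{2}+\bar\tau\big)^2\le t^2.$$

In the second case, $(\kappa^2-1)s\le q-r$, so $K(s)K(t)\le\kappa^2st\le t^2$. In the third case, (C) is vacuous. ∎

**Fixed embeddings.** The case $r=q=p$ is the setting of [1]. There, (11) halves the coefficient of $L_\lambda$ in (1), for any comparator.

One can do better by comparing with $W'=\Pi W^\star$. At the minimizer, $G=0$ and $\|Z\|^2=\|D\|^2-\|D'\|^2$, so (12) gives

$$
\|W-W^\star\|^2\le\mathbb E\big[(\lambda_0+\tfrac14L_\lambda)\,|(\Pi W^\star)(\lambda)-w(\lambda)|^2\big]. \tag{14}
$$

Proposition 5.2 shows that $1/4$ is optimal.

### 4.3 Reaching a stationary point

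**Proposition 4.3.** *From any initial model $W_0$, put $R=\|W^\star\|+\mathcal E(W_0)^{1/2}$, and let $0<\epsilon\le R$. Exact gradient and negative-curvature steps, with rebalancing, reach an $\epsilon$-stationary model in at most $32\kappa^2(R/\epsilon)^3$ steps. This holds with or without anchoring.*

*Proof.* As long as $F$ decreases, (3) gives $\|W\|\le R$ and $\|G\|\le\kappa R$. For balanced factors and $\|A\|^2+\|B\|^2=1$, we have $\|T\|^2\le2R$ and $\|AB^\top\|\le1/2$. Thus $Q(A,B)\le3\kappa R$. For $0\le h\le\sqrt R$, the last term of (5) is at most $\kappa\sqrt R\,h^3$.

If the first condition of (6) fails, move along the normalized negative gradient with $h=\epsilon^{3/2}/(5\kappa R)$. This decreases $F$ by at least $\epsilon^3/(10\kappa R)$.

If the second condition fails, choose a unit direction with $Q(A,B)<-\epsilon$, with its sign chosen so that $\langle G,T\rangle\le0$. The step $h=\epsilon/(4\kappa\sqrt R)$ decreases $F$ by at least $\epsilon^3/(64\kappa^2R)$.

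In the anchored model, if $\|P^\top G\|>\epsilon$, a gradient step of size $1/\kappa$ in $V_0$ decreases $F$ by at least $\epsilon^2/(2\kappa)$.

Every step therefore gains at least $\epsilon^3/(64\kappa^2R)$, while $0\le F\le R^2/2$. ∎

## 5 Lower bounds

In all the examples, $\mathcal Q$ is uniform on $N$ points and $\lambda_0=N$, so $\nu$ is the counting measure. Embeddings are unrestricted unless stated otherwise, and $1\le r\le q$. Each $g_\lambda$ is a finite sum of smooth convex functions of linear forms. It therefore has the form of Section 2.1, with the data point indexing the summand.

**A test for local minimality.** Suppose that, in suitable orthonormal bases, $W=\operatorname{diag}(S,0)$ with $S\in\mathbb R^{q\times q}$ invertible, and $G=\operatorname{diag}(0,G_2)$. Suppose also that $\mathcal E$ is quadratic near $W$, with quadratic part $H$. Nearby matrices of rank at most $q$ have the form

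$$\begin{pmatrix}S+E&X\\Y&Y(S+E)^{-1}X\end{pmatrix}.$$

Up to cubic terms, the change in $\mathcal E$ is

$$
H\begin{pmatrix}E&X\\Y&0\end{pmatrix}+2\langle G_2,YS^{-1}X\rangle. \tag{15}
$$

If (15) is positive definite in $(E,X,Y)$, every width-$q$ factorization of $W$ is a local minimizer.

**Diagonal instances.** Let $N=k$ and $W^\star=\operatorname{diag}(z_1,\dots,z_k)$, with

$$\mathcal E(W)=\sum_{i,j}\omega_{ij}(W_{ij}-W^\star_{ij})^2,\qquad\omega_{ij}\ge1.$$

Column $j$ has curvature matrix $M_j=\operatorname{diag}(\omega_{ij}-1)_i$. For a set $\mathcal S$ of size $q$, let $W_{\mathcal S}$ retain only the diagonal entries indexed by $\mathcal S$. Apart from the terms in $E$, (15) splits into the forms

$$\omega_{ij}X_{ij}^2+\omega_{ji}Y_{ji}^2-2\omega_{jj}(z_j/z_i)X_{ij}Y_{ji}.$$

Hence $W_{\mathcal S}$ is a local minimizer whenever

$$
\omega_{ij}\omega_{ji}z_i^2>\omega_{jj}^2z_j^2\qquad\text{for all }i\in\mathcal S,\ j\notin\mathcal S. \tag{16}
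$$

Below, all unspecified weights equal one.

**Proposition 5.1.** *Prescribe the nonzero eigenvalues of $M$, and take $k=\operatorname{rank}M+q$. In each of the following cases, there is a problem satisfying (A1)–(A3) with the stated property.*

*(i) If $q<r+d$, every width-$q$ model has $\mathcal E(W)>a_r^2$.*

*(ii) If $q<r+(\tau+d)/4$, some local minimizer has $\mathcal E(W)>a_r^2$.*

*(iii) If $M$ has rank one and $q<r+\tau$, some local minimizer has $\|W-W^\star\|>a_r$.*

*Proof.* Take $M$ diagonal, and let $\mathcal S$ index its $q$ zero eigenvalues.

(i) Set $\omega_{ij}=1+m_i$ and $z_j=(1+m_j)^{-1/2}$. For every $W$ of rank at most $q$,

$$\mathcal E(W)=\|(I+M)^{1/2}W-I\|^2\ge k-q>k-d-r=a_r^2.$$

(ii) Fix $0<\theta<1$. For $i\in\mathcal S$ and $j\notin\mathcal S$, set

$$z_i=1,\qquad\omega_{ji}=1+m_j,\qquad\omega_{jj}=h_j:=\min\{2,1+m_j\},\qquad z_j^2=\theta\,\frac{1+m_j}{h_j^2}.$$

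Then (A3) and (16) hold. Retaining $r$ unit entries shows that $a_r^2\le q-r+\sum_{j\notin\mathcal S}z_j^2$. Thus

$$\mathcal E(W_{\mathcal S})-a_r^2\ge\theta\sum_{j\notin\mathcal S}\frac{(1+m_j)(h_j-1)}{h_j^2}-(q-r).$$

The summand equals $m_j/(1+m_j)$ if $m_j\le1$, and $(1+m_j)/4$ otherwise. In both cases it is at least $\frac14\big(m_j+\frac{m_j}{1+m_j}\big)$. It suffices to take $\theta$ close to one.

(iii) Set $z_i=1$ and $\omega_{1i}=1+\tau$ for $i\in\mathcal S$, and choose $q-r+1<z_1^2<1+\tau$. Then (16) holds, and

$$\|W_{\mathcal S}-W^\star\|^2=z_1^2>q-r+1=a_r^2.\qquad∎$$

The remaining examples show that the other features of Section 4 are needed as well.

**Proposition 5.2.**

*(i) If a curvature profile $K$ violates (C), some problem with profile at most $K$ has a local minimizer with a larger objective than a width-$r$ model.*

*(ii) If $q-r+1\le\tau/20$, some problem satisfying (A3) with $\operatorname{Tr}M\le\tau$ has $a_r=0$ and a local minimizer $W\ne W^\star$. At these widths, (2) fails with any finite constant.*

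*(iii) For a fixed embedding, $\|W-W^\star\|^2$ at the minimizer can equal $\frac{(\kappa+1)^2}{4\kappa}\|\Pi W^\star-W^\star\|^2$, even when $k=1$. Hence the constant $1/4$ in (14) is optimal.*

*Proof.* (i) Let $s$ violate (C), and put $t=q-r+s$. Partition $q+s$ indices into sets $\mathcal I,\mathcal J,\mathcal B$ of sizes $t,s,r-s$. Choose $\gamma>0$ with

$$t/s<\gamma^2<K(s)K(t)/(st).$$

Let $z$ equal $1$ on $\mathcal I$, $\gamma$ on $\mathcal J$, and $2\gamma$ on $\mathcal B$. For $i\in\mathcal I$ and $j\in\mathcal J$, set $\omega_{ji}=K(s)/s$ and $\omega_{ij}=K(t)/t$.

For any profile, $K(n)/n$ is nonincreasing and $K(n)-n$ is nondecreasing. The profile of this instance is therefore at most $K$. By (16), $W_{\mathcal I\cup\mathcal B}$ is a local minimizer, and it has $\mathcal E=s\gamma^2$. Retaining the $r$ entries in $\mathcal J\cup\mathcal B$ gives $\mathcal E=t<s\gamma^2$.

(ii) Put $t=q-r+1$ and $\mu=16t$. Let $u_1,\dots,u_q,x$ be an orthonormal basis of $\mathbb R^{q+1}$. For the $2t$ hyperparameters $(i,\pm)$ with $i\le t$, let

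$$\frac{f_\lambda(w)}{\lambda_0}=\tfrac12|w-2x|^2+\tfrac12\big((x\pm u_i)^\top(w-2x)\big)^2+\tfrac\mu2\big(\mu^{-1}-x^\top w\big)_+^2.$$

For the further hyperparameters $j=t+1,\dots,q$, let $f_\lambda(w)/\lambda_0=\frac12|w-6\sqrt t\,u_j|^2$. Then $w(i,\pm)=2x$, so $W^\star$ has rank $r$. Assumption (A3) holds with

$$M=2\sum_{i\le t}u_iu_i^\top+(2+\mu)xx^\top,\qquad\operatorname{Tr}M=18t+2\le\tau.$$

Take $W(i,\pm)=\pm u_i$ and $W(j)=6\sqrt t\,u_j$. Its squared singular values are $\sigma_i^2=2$ for $i\le t$ and $\sigma_i^2=36t$ for $i>t$. The gradient is $G(i,\pm)=-4x$ and $G(j)=0$. Its row and column spaces are orthogonal to those of $W$, and $\|G\|^2=32t$.

Let $X_i$ be the rows of $X$, and $Y_i$ the entries of the row vector $Y$. The form (15) is at least

$$\|E\|^2+\sum_{i\le q}\Big(|X_i|^2+(1+\mu\mathbf 1_{i\le t})Y_i^2-\frac{2\sqrt{32t}}{\sigma_i}|X_i||Y_i|\Big).$$

This is positive definite, since $2(1+\mu)>32t$ and $36t>32t$.

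(iii) Take two hyperparameters, the embedding $e=(\sqrt\kappa,1)$, and

$$\mathcal E(W)=(W_1-1)^2+\kappa(W_2+\sqrt\kappa)^2.$$

Here $W^\star\perp e$, so $\Pi W^\star=0$. Training gives $U=(1-\kappa)/(2\sqrt\kappa)$. The ratio of the squared errors is $1+U^2=(\kappa+1)^2/(4\kappa)$, the classical Kantorovich constant. Since $L_\lambda\le(\kappa-1)\lambda_0$, letting $\kappa\to\infty$ proves the last claim. ∎

## 6 Discussion

**Towards learned features.** Wenzel et al. name two limitations of their analysis: fixed embeddings and fixed features. We have addressed the first. If hidden layers are trained as well, our propositions apply to the features and the dictionary obtained at the end of training. They do not compare those with other possible hidden layers.

**Uniform errors.** If $|\psi(\lambda)|^2\le\Gamma$ for all $\lambda$, then (13) gives

$$\sup_\lambda|W(\lambda)-(\Pi W^\star)(\lambda)|\le\sqrt\Gamma\,(a_r+b+\delta).$$

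The factor $\Gamma$ plays the role of the basis constant in [5]. We do not know whether a suitable sampling distribution can remove it.

**Stochastic training.** The step count of Proposition 4.3 does not involve $k$, $p$ or the number of hyperparameters, but it assumes exact gradients. The sample complexity of reaching (13) with stochastic gradients remains open.
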